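# Sharpness of the convergence conditions of the general constraint preconditioning iteration for planar Oseen problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general constraint preconditioning (GCP) iteration for singular saddle-point problems has two known sufficient convergence conditions, one for a symmetric and one for a product-type triangular $(1,1)$ block. Neither involves the constraint. We determine, up to absolute constants, how far they can be relaxed for the conservative marker-and-cell discretization of the Oseen equations on a square, with at least five cells per side and an enclosed, discretely divergence-free wind. For the symmetric block, the known condition is necessary up to an absolute constant for every wind, mesh and viscosity, and the true threshold is governed by the mean oscillation of the stream function. For the triangular block, the largest factor by which a convergent parameter can exceed the known threshold is of exact order $1+\|S\|_2/\|H\|_2$, where $H$ and $S$ are the diffusion and convection matrices. The upper bound comes from a necessary condition valid for arbitrary constraints. The examples attaining it converge with a block that is negative definite on the null space of the constraint.

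## 1. Introduction

We study the singular saddle-point system
$$Ax:=\begin{pmatrix}W&B^T\\-B&0\end{pmatrix}x=b,\qquad b\in\operatorname{range}(A),\tag{1.1}$$
in which $B\in\mathbb R^{m\times n}$ is rank deficient and $W=H+S$, with $H$ symmetric positive definite and $S$ skew-symmetric. The GCP iteration is
$$x^{(k+1)}=x^{(k)}+M^\dagger(b-Ax^{(k)}),\qquad M=\begin{pmatrix}P&B^T\\-B&0\end{pmatrix}.\tag{1.2}$$
We call it convergent if the iterates tend to a solution for all $x^{(0)}$ and all $b\in\operatorname{range}(A)$.

Yang, Zhang and Wu [1] analyzed two choices of $P$, extending the work of Golub and Wathen [2] and of Botchev and Golub [3] on nonsingular systems. For $P=\omega H$ they proved convergence when
$$\omega>\omega_1:=\tfrac12(1+\eta^2),\qquad \eta:=\rho(H^{-1/2}SH^{-1/2}).\tag{1.3}$$
Let $L_s$ be the strictly lower triangular part of $S$. For
$$P=\frac1\omega(I+\omega L_s)(I-\omega L_s^T),\qquad\omega>0,\tag{1.4}$$
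they proved convergence when
$$\omega<\omega_2:=\frac{4}{\|H\|_2+\sqrt{\|H\|_2^2+16\|L_s\|_2^2}}.\tag{1.5}$$
Sufficient conditions for related splittings can be found in [4, 5].

Both thresholds ignore $B$. For the Oseen equations, the model problem of [1], the constraint removes about half of the velocity unknowns, so a much larger convergence region is conceivable. We settle this question for the $l\times l$ discretizations of Section 2.2, where $l\ge5$ and the wind is enclosed and discretely divergence-free. Put $\kappa=\|S\|_2/\|H\|_2$.

- For $P=\omega H$, every convergent parameter satisfies $\omega>c\,\omega_1$, where $c>0$ is an absolute constant (Theorem 3.3). This holds for each individual wind, however rough.
- For (1.4) and any ordering of the unknowns, every convergent parameter satisfies $\omega\le C(1+\kappa)\omega_2$, where $C$ is absolute (Theorem 3.7).
- The factor $1+\kappa$ cannot be reduced. For $l\equiv1\pmod4$, lexicographic ordering and almost every wind, it is attained at all viscosities, up to a constant depending on $l$ and the wind (Theorem 4.3).

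Mesh-independent upper bounds for $\eta$ are classical; see [2, 6]. What we need is a lower bound that survives the constraint. The closest earlier result is that of Maz'ya and Verbitsky [7], who characterized boundedness of the scalar convection form in the whole space. For a divergence-free planar wind, their criterion is that the stream function belongs to BMO. We borrow their idea of testing with localized polynomials. In the whole plane, the form on solenoidal fields is a commutator with the square of the Beurling transform, so commutator theorems such as [8] also apply to it. These results do not cover walls or grids. To our knowledge, the necessary conditions above and the matching examples are new.

Section 2 reduces the iteration to the null space of $B$, describes the model problem and analyzes the convection form. Section 3 treats the two choices of $P$. The examples are constructed in Section 4, and Section 5 concludes.

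## 2. Convergence properties

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

### 2.1. Reduction to the null space of $B$

Let the columns of $Z$ be an orthonormal basis of $\operatorname{null}(B)$, of dimension $r\ge1$, and write $X_Z=Z^TXZ$. The following null-space reduction is standard; compare [9]. We include a proof because $P$ will not always be positive definite.

**Lemma 2.1.** *For any real $P$, iteration (1.2) is convergent if and only if $P_Z$ is nonsingular and $\rho(I-P_Z^{-1}W_Z)<1$. Equivalently, every eigenvalue of $W_Z^{-1}(W_Z-P_Z)$ has real part less than $1/2$.*

*Proof.* Use the orthogonal decomposition
$$\mathbb R^{n+m}=\operatorname{range}(B^T)\oplus\operatorname{null}(B)\oplus\operatorname{range}(B)\oplus\operatorname{null}(B^T).$$
The last block row and column of $A$ and $M$ vanish. Reversing the other three block rows makes both matrices block lower triangular. Their diagonal blocks are $(-B_1,W_Z,B_1^T)$ and $(-B_1,P_Z,B_1^T)$, with $B_1$ nonsingular.

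If $P_Z$ is singular, then $\operatorname{rank}(M^\dagger A)<\operatorname{rank}(A)$. For $b=0$ there is then a fixed point that is not a solution.

Otherwise, $I-M^\dagger A$ is the identity on the last summand, which is $\operatorname{null}(A)$. On the first three it is block lower triangular with diagonal $(0,\,I-P_Z^{-1}W_Z,\,0)$. This proves the first assertion.

Finally, $P_Z$ is singular exactly when $W_Z^{-1}(W_Z-P_Z)$ has the eigenvalue $1$. If it is nonsingular, an eigenvalue $\mu$ of that matrix corresponds to the eigenvalue $-\mu/(1-\mu)$ of $I-P_Z^{-1}W_Z$. The inequality $|\mu|<|1-\mu|$ means $\operatorname{Re}\mu<1/2$. $\square$

### 2.2. The discrete Oseen equations

We discretize
$$-\nu\Delta\mathbf u+(\mathbf w\cdot\nabla)\mathbf u+\nabla p=\mathbf f,\qquad\nabla\cdot\mathbf u=0$$
on a square with Dirichlet conditions, using the conservative marker-and-cell scheme [10]. Lengths are measured in mesh widths, so the domain is $\Omega=(0,l)^2$, where $l\ge5$. This scaling does not affect $\eta$, $\kappa$ or the ratios $\omega/\omega_1$ and $\omega/\omega_2$.

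Let $\mathcal N=\{1,\dots,l-1\}^2$ be the set of interior nodes. For $e\in\{\pm e_1,\pm e_2\}$, let $e^\perp$ be its counterclockwise rotation by a right angle. The velocity components $u_1,u_2$ are functions on the lattices $\Lambda_1=\mathbb Z^2+e_2/2$ and $\Lambda_2=\mathbb Z^2+e_1/2$, and they vanish outside $\Omega$. Put
$$|u|_1^2=\sum_{k=1}^2\sum_{x\in\Lambda_k}\sum_{j=1}^2\bigl(u_k(x+e_j)-u_k(x)\bigr)^2 .$$
The diffusion matrix is $H=\nu H_0$, where $H_0$ is a fixed symmetric matrix satisfying
$$|u|_1^2\le u^TH_0u\le2|u|_1^2.\tag{2.1}$$
This covers the five-point Laplacian with either zero or oddly reflected ghost values.

The matrix $B$ is the discrete divergence, up to sign, and has rank $l^2-1$. Its null space has dimension $r=(l-1)^2$ and consists of the fields
$$u_1(x)=a(x+\tfrac{e_2}2)-a(x-\tfrac{e_2}2),\qquad u_2(x)=a(x-\tfrac{e_1}2)-a(x+\tfrac{e_1}2),$$
where $a:\mathbb Z^2\to\mathbb R$ vanishes outside $\mathcal N$. Let $z_p$ be the field obtained from the indicator function of $p\in\mathcal N$. These fields form a basis of $\operatorname{null}(B)$, and $|z_p|_1^2=20$.

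A *wind* is any field in $\operatorname{null}(B)$. We identify it with its stream function $\psi\in\mathbb R^{\mathcal N}$, extended by zero to $\mathbb Z^2$. Let $\bar\psi$ be the bilinear interpolant of $\psi$. The convection matrix couples only neighbouring points of the same lattice $\Lambda_k\cap\Omega$, and its entries are half the fluxes between them:
$$S_{x,x+e}=\frac12\Bigl[\bar\psi\bigl(x+\tfrac{e+e^\perp}2\bigr)-\bar\psi\bigl(x+\tfrac{e-e^\perp}2\bigr)\Bigr].\tag{2.2}$$

The matrix $K=(z_p^TSz_q)_{p,q\in\mathcal N}$ is congruent to $S_Z$. Inserting the four nonzero entries of each $z_p$ into (2.2) gives
$$\begin{aligned}
4K_{p-e,\,p+e}&=\psi(p-e^\perp)-\psi(p+e^\perp),\\
4K_{p,\,p+e+e^\perp}&=2\,[\psi(p+e)-\psi(p+e^\perp)],\\
4K_{p,\,p+e}&=2\,[\psi(p+e^\perp)+\psi(p+e+e^\perp)-\psi(p-e^\perp)-\psi(p+e-e^\perp)],
\end{aligned}\tag{2.3}$$
whenever both indices lie in $\mathcal N$. These are sums over one, two and four pairs of neighbouring points, respectively. For instance, $K_{p-e,p+e}=-S_{p-e/2,\,p+e/2}$. All other entries of $K$ vanish.

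### 2.3. The convection form on solenoidal fields

Let $D\subset\mathbb R^2$ be a bounded simply connected domain, and let $\Psi$ be Lipschitz on $\mathbb R^2$. For functions, $\|\cdot\|$ is the $L^2$ norm. Write $\operatorname{curl}a=(\partial_2a,-\partial_1a)$ and $J(f,g)=\partial_1f\,\partial_2g-\partial_2f\,\partial_1g$. For compactly supported $f,g\in H^1$, define the skew-symmetric form
$$t(f,g)=\int\Psi\,J(f,g)=\int f\,(\operatorname{curl}\Psi)\cdot\nabla g.\tag{2.4}$$
For vector fields, put $t(V,U)=t(V_1,U_1)+t(V_2,U_2)$.

Let $\alpha$ be the least constant such that $|t(f,g)|\le\alpha\|\nabla f\|\|\nabla g\|$ on $C_c^\infty(D)$. Let $\beta$ be the corresponding constant for vector fields in $\operatorname{curl}C_c^\infty(D)$. Clearly $\beta\le\alpha$. Finally, define
$$[\Psi]_D=\sup_{4Q\subset D}\ \inf_{\lambda\in\mathbb R}\Bigl(\frac1{|Q|}\int_Q|\Psi-\lambda|^2\Bigr)^{1/2},$$
where $Q$ runs over open axis-parallel squares and $4Q$ is the concentric dilate.

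**Lemma 2.2.** $[\Psi]_D\le C\beta$.

*Proof.* Both quantities are invariant under translations and dilations. We may therefore consider $Q=(-\frac12,\frac12)^2$, with $4Q\subset D$.

Fix $\chi\in C_c^\infty(4Q)$ equal to one on $2Q$. Let $\varphi\in C_c^\infty(2Q)$, and let $\pi$ be one of the polynomials $x_1^2/2$, $x_1x_2$, $x_1^3/6$, $x_2^3/6$. Then $t(\operatorname{curl}(\chi\pi),\operatorname{curl}\varphi)$ is the integral of $\Psi$ against, respectively,
$$\partial_1\partial_2\varphi,\qquad(\partial_2^2-\partial_1^2)\varphi,\qquad x_1\partial_1\partial_2\varphi,\qquad-x_2\partial_1\partial_2\varphi.$$
Moreover, $\partial_2\varphi=\partial_1\partial_2(x_1\varphi)-x_1\partial_1\partial_2\varphi$, and similarly for $\partial_1\varphi$. Hence
$$\Bigl|\int\Psi\,\mathcal D\varphi\Bigr|\le C\beta\|\varphi\|_{H^2}\quad\text{for }\mathcal D\in\{\partial_1\partial_2,\ \partial_2^2-\partial_1^2,\ \partial_1,\ \partial_2\}.\tag{2.5}$$

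Fix $\theta\in C_c^\infty(-1,1)$ with integral one. Adding a constant to $\Psi$ does not change $t$, so we may assume $\int\Psi\,\theta(x_1)\theta(x_2)=0$. With $g(x_2)=\int\varphi\,dx_1$, set
$$\varphi_1=\int_{-1}^{x_1}\bigl[\varphi(s,x_2)-\theta(s)g(x_2)\bigr]ds,\qquad \varphi_2=\theta(x_1)\int_{-1}^{x_2}\Bigl[g(s)-\theta(s)\int\varphi\Bigr]ds.$$
These functions lie in $C_c^\infty(2Q)$ and have $H^2$ norms at most $C\|\varphi\|_{H^2}$. They satisfy
$$\varphi=\partial_1\varphi_1+\partial_2\varphi_2+\theta(x_1)\theta(x_2)\int\varphi.$$
Thus (2.5) also holds when $\mathcal D$ is the identity.

Now fix $\zeta\in C_c^\infty(2Q)$ equal to one on $Q$, and put $F=\zeta\Psi$. For either second-order operator in (2.5) and any $\varphi\in C_c^\infty(\mathbb R^2)$, the product rule gives
$$\zeta\,\mathcal D\varphi=\mathcal D(\zeta\varphi)+\partial_1(\zeta_1\varphi)+\partial_2(\zeta_2\varphi)+\zeta_0\varphi,$$
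with fixed $\zeta_j\in C_c^\infty(2Q)$. Consequently $F$, $\partial_1\partial_2F$ and $(\partial_2^2-\partial_1^2)F$ have $H^{-2}(\mathbb R^2)$ norms at most $C\beta$. Since
$$1+4\xi_1^2\xi_2^2+(\xi_1^2-\xi_2^2)^2=1+|\xi|^4,$$
Plancherel's theorem gives $\|\Psi\|_{L^2(Q)}\le\|F\|\le C\beta$. $\square$

For the opposite direction we use two published estimates. The div–curl lemma of [11], combined with $\mathcal H^1$–BMO duality, gives
$$\Bigl|\int\Phi\,J(f,g)\Bigr|\le C\|\Phi\|_{BMO(\mathbb R^2)}\|\nabla f\|\|\nabla g\|,\qquad f,g\in C_c^\infty(\mathbb R^2).\tag{2.6}$$
Ancona's Hardy inequality for simply connected planar domains [12] states that
$$\|f/\operatorname{dist}(\cdot,\partial D)\|\le4\|\nabla f\|,\qquad f\in C_c^\infty(D).\tag{2.7}$$

A Whitney decomposition provides a locally finite family of squares $Q_j$ with $4Q_j\subset D$, and functions $\chi_j\in C_c^\infty(Q_j)$ such that, in $D$,
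$$\sum_j\chi_j^2=1,\qquad\sum_j|\nabla\chi_j|^2\le C\operatorname{dist}(\cdot,\partial D)^{-2}.$$
Since $\sum_j\chi_j\nabla\chi_j=0$, formula (2.4) gives $t(f,g)=\sum_jt(\chi_jf,\chi_jg)$.

Every subsquare of $Q_j$ is admissible in the definition of $[\Psi]_D$. Extend $\Psi|_{Q_j}$ to the plane by repeated even reflection. The extension has BMO norm at most $C[\Psi]_D$. Indeed, a square smaller than $Q_j$ folds, at most four-to-one, into a subsquare of $Q_j$ of the same size. A larger square is covered by copies of $Q_j$ whose total area is at most nine times its own.

Applying (2.6) to each term, and then the Cauchy–Schwarz inequality and (2.7), we obtain
$$|t(f,g)|\le C[\Psi]_D\sum_j\|\nabla(\chi_jf)\|\,\|\nabla(\chi_jg)\|\le C[\Psi]_D\|\nabla f\|\|\nabla g\|.$$
Together with Lemma 2.2, this proves the following.

**Theorem 2.3.** *For every bounded simply connected planar domain $D$ and every Lipschitz function $\Psi$, the quantities $\alpha$, $\beta$ and $[\Psi]_D$ are equivalent up to absolute constants.*

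## 3. The two choices of matrix $P$

### 3.1. Symmetric submatrix $P$

We now transfer Theorem 2.3 to the grid. Let $s$ be the least constant such that $|v^TSu|\le s|u|_1|v|_1$ for all grid fields, and let $s_B\le s$ be the least such constant on $\operatorname{null}(B)$. With $\eta_B=\rho(H_Z^{-1/2}S_ZH_Z^{-1/2})$, inequality (2.1) gives
$$s/2\le\nu\eta\le s,\qquad s_B/2\le\nu\eta_B\le s_B.\tag{3.1}$$

The transfer error will be proportional to
$$\delta=\max\{|\psi(p)-\psi(q)|:\ p,q\text{ are opposite corners of a grid cell}\}.$$
For a rough wind this error is not small. It is, however, controlled by the constrained form.

**Lemma 3.1.** $\delta\le120\,s_B$.

*Proof.* We have $|K_{pq}|\le20s_B$. If all corners of a cell are interior, the second formula of (2.3) bounds both diagonal differences by $40s_B$.

Since $\psi(i,0)=0$, the first formula with $p=(i,1)$ and $e=e_1$ gives $|\psi(i,2)|\le80s_B$ for $2\le i\le l-2$. As $l\ge5$, each $i\in\{1,\dots,l-1\}$ has a neighbour $i\pm1$ in this range. Therefore $|\psi(i,1)|\le120s_B$. The same holds along the other three walls.

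Each diagonal of a boundary cell joins a boundary node either to another boundary node or to one of the nodes just estimated. This proves the lemma. $\square$

Let $\Psi$ be the bilinear interpolant, on the lattice of cell centres, of the values of $\bar\psi$ at these centres. Define $t$, $\alpha$ and $\beta$ with this $\Psi$ and with $D=\Omega$.

**Lemma 3.2.** $s\le C(\alpha+\delta)$ *and* $\beta\le C(s_B+\delta)$.

*Proof.* Let $\psi_k$ be constant on each unit square of the lattice $\Lambda_k$, and equal there to the value of $\bar\psi$ at the centre of that square. The values of $\bar\psi$ at a cell centre and at the midpoint of an edge of that cell differ by at most $\delta/2$. It follows that
$$\|\partial_j\Psi\|_\infty\le\delta,\qquad\|\psi_k-\Psi\|_\infty\le2\delta.\tag{3.2}$$

Let $\Pi u_k$ be the bilinear interpolant of $u_k$ on $\Lambda_k$, so that $\|\nabla\Pi u\|\le|u|_1$. For bilinear $f,g$ on a square, Green's formula gives
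$$\int J(f,g)=\tfrac12\sum_{x\to y}\bigl[f(x)g(y)-f(y)g(x)\bigr],$$
where the sum runs over the four counterclockwise edges. Comparison with (2.2) yields the exact identity
$$v^TSu=\sum_{k=1}^2\int\psi_k\,J(\Pi v_k,\Pi u_k).$$
For a grid field $u$ and a field $U\in H_0^1(\Omega)^2$, extended by zero, put
$$N(u,U)=|u|_1+\|\nabla U\|+\|U-\Pi u\|.$$
We replace $\psi_k$ by $\Psi$ and use $t(\Pi v,\Pi u)-t(V,U)=t(\Pi v-V,\Pi u)-t(\Pi u-U,V)$. By (3.2) and the second expression in (2.4),
$$|v^TSu-t(V,U)|\le C\delta\,N(u,U)\,N(v,V).\tag{3.3}$$

Given $u$, take $U=\min\{1,\operatorname{dist}(\cdot,\mathbb R^2\setminus\Omega)\}\,\Pi u$. The field $\Pi u$ vanishes outside $[-1,l+1]^2$. By the one-dimensional Poincaré inequality, its $L^2$ norm outside $(1,l-1)^2$ is at most $C|u|_1$. Thus $N(u,U)\le C|u|_1$, and (3.3) gives the first assertion.

Conversely, given $U=\operatorname{curl}a$ with $a\in C_c^\infty(\Omega)$, take $u=\sum_pa(p)z_p\in\operatorname{null}(B)$. Then $u_k(x)$ is the mean of $U_k$ over the grid edge with midpoint $x$. Let $Q$ be a unit square of $\Lambda_k$, and let $\lambda$ be the mean of $U_k$ over $3Q$. The trace and Poincaré inequalities give, at each vertex $x$ of $Q$,
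$$|u_k(x)-\lambda|+\|U_k-\lambda\|_{L^2(Q)}\le C\|\nabla U_k\|_{L^2(3Q)}.$$
Squaring and summing over $Q$ gives $N(u,U)\le C\|\nabla U\|$. The second assertion now follows from (3.3). $\square$

Put $\|\psi\|_*=[\Psi]_\Omega+\delta$. Lemmas 3.1 and 3.2 and Theorem 2.3 give
$$s_B\le s\le C\|\psi\|_*\le C(\beta+\delta)\le Cs_B.\tag{3.4}$$

For $P=\omega H$, the reduced iteration matrix is $I-\omega^{-1}(I+H_Z^{-1}S_Z)$. It is normal in the $H_Z$ inner product, and its spectral radius is $|1-(1+i\eta_B)/\omega|$. This is less than one exactly when $\omega>(1+\eta_B^2)/2$. Its minimum is $\eta_B/\sqrt{1+\eta_B^2}$, attained at $\omega=1+\eta_B^2$.

If $\eta_B>0$, take an initial velocity error in an invariant plane belonging to the eigenvalues $\pm i\eta_B$ of $H_Z^{-1}S_Z$. Whatever real parameter is used, each step multiplies the $H$-norm of this error by at least $(1+\eta_B^{-2})^{-1/2}\ge e^{-1/(2\eta_B^2)}$. Combining these facts with (3.1), (3.4) and Lemma 2.1, we arrive at the first main result.

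**Theorem 3.3.** *For the problems of Section 2.2, with any $l\ge5$, any $\nu>0$ and any wind,*
$$c\,\|\psi\|_*/\nu\le\eta_B\le\eta\le C\,\|\psi\|_*/\nu .$$
*The GCP iteration with $P=\omega H$ is convergent if and only if $\omega>(1+\eta_B^2)/2$. In particular, convergence requires $\omega>c\,\omega_1$. Moreover, even if the real parameter $\omega$ is changed at every step, there is an initial velocity error whose $H$-norm needs at least $c\,\eta^2\ln(1/\varepsilon)$ steps to decrease by a factor $\varepsilon\in(0,1)$.*

The comparison of $\eta_B$ with $\eta$ depends on the structure of convection. For example, the nonzero Coriolis form $\int(V_1U_2-V_2U_1)$ vanishes identically on $\operatorname{curl}C_c^\infty(\Omega)$.

### 3.2. Non-symmetric submatrix $P$

Let $P$ be given by (1.4). Up to and including Theorem 3.6, $W$ is any positive definite matrix and $B$ is any matrix with nontrivial null space. With $G=Z^TL_sL_s^TZ$, we have
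$$P_Z=\omega^{-1}I+S_Z-\omega G,\qquad E:=W_Z-P_Z=H_Z+\omega G-\omega^{-1}I.\tag{3.5}$$

Without constraints, $\det P=\omega^{-n}$, and Kahan's determinant argument for SOR [13] gives an upper bound for convergent parameters. Compression to $\operatorname{null}(B)$ destroys this identity. We replace it by the determinant inequality of Lemma 3.5. We also need the following form of the inertia theorem of Ostrowski and Schneider [14].

**Lemma 3.4.** *If $W$ is positive definite and $E$ is symmetric, the number of eigenvalues of $W^{-1}E$ in the open right half-plane equals the number of positive eigenvalues of $E$.*

*Proof.* Let $W_t=H+tS$ for $0\le t\le1$. If $Ex=i\lambda W_tx$ with $\lambda$ real, the imaginary part of $x^*Ex=i\lambda x^*W_tx$ shows that $\lambda=0$. The eigenvalue zero is semisimple, because $Ex=0$ and $Ey=W_tx$ imply $x^*W_tx=0$. Its multiplicity is therefore independent of $t$, and so is the number of eigenvalues in the right half-plane. At $t=0$ the claim is Sylvester's law of inertia. $\square$

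In the next lemma, the letters denote arbitrary real matrices of order $k$.

**Lemma 3.5.** *Let $H\succ0$ and $G\succeq LL^T$ be symmetric, and let $\omega>0$. Put $S=L-L^T$, $W=H+S$ and $E=H+\omega G-\omega^{-1}I$. If $E\succ0$ and $\operatorname{tr}(W^{-1}E)\le k/2$, then*
$$(3/2)^k\le\det\Bigl(I+\frac2\omega H^{-1}\Bigr)\det\Bigl(I+\frac8\omega H^{-1}\Bigr).$$

*Proof.* Let $R=W^TH^{-1}W=H+S^TH^{-1}S$. We estimate from both sides the determinant of
$$F=R+2E+\frac2\omega I=3H+S^TH^{-1}S+2\omega G.$$
The symmetric part of $W^{-1}$ is $R^{-1}$, so $\operatorname{tr}(R^{-1}E)\le k/2$. The arithmetic–geometric mean inequality gives $\det(R+2E)\le2^k\det R$. Since $R+2E\succeq H$, it follows that
$$\det F\le2^k\,\frac{(\det W)^2}{\det H}\,\det\Bigl(I+\frac2\omega H^{-1}\Bigr).\tag{3.6}$$

For the lower bound, consider $q(\xi)=\det(H+\xi^{-1}L-\xi L^T)$. Transposition shows that $q(\xi)=q(-1/\xi)$. By the maximum principle on the annulus $3^{-1/2}\le|\xi|\le3^{1/2}$, there is therefore a $\xi$ with $|\xi|^2=3$ and $|q(\xi)|\ge q(1)=\det W$. For this $\xi$, write
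$$\xi H+L-\xi^2L^T=XY,\qquad X=\Bigl(H^{1/2},\ \frac{1-\xi^2}{\sqrt{2\omega}}I\Bigr),\qquad Y=\begin{pmatrix}H^{-1/2}(\xi H+S)\\ \sqrt{2\omega}\,L^T\end{pmatrix}.$$
Then $XX^*\preceq H+(8/\omega)I$, and
$$Y^*Y=3H+S^TH^{-1}S+2\omega LL^T+(\bar\xi-\xi)S.$$
The last term is purely imaginary, so the entrywise real part of $Y^*Y$ is $\preceq F$. A positive semidefinite Hermitian matrix and its complex conjugate have the same determinant. Concavity of $\log\det$ thus gives $\det(Y^*Y)\le\det F$.

By the Cauchy–Binet formula and the Cauchy–Schwarz inequality,
$$3^k(\det W)^2\le|\det XY|^2\le\det(XX^*)\det(Y^*Y)\le\det\Bigl(H+\frac8\omega I\Bigr)\det F.$$
Inserting (3.6) completes the proof. $\square$

Return to (3.5), and suppose that the iteration is convergent. Let $h_1\le\dots\le h_r$ be the eigenvalues of $H_Z$, and put $\Sigma=\sum_{j=1}^r(\omega h_j)^{-1/2}$. Let $k$ be the number of positive eigenvalues of $E$. Since $E\succeq H_Z-\omega^{-1}I$,
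$$r-k\le\#\{j:\omega h_j\le1\}\le\Sigma.\tag{3.7}$$

Suppose that $k\ge1$. By Lemmas 2.1 and 3.4, there is a real $r\times k$ matrix $V$ with orthonormal columns such that $EV=W_ZVT$, where all eigenvalues of $T$ have real parts in $(0,1/2)$. Hence
$$T=(V^TW_ZV)^{-1}V^TEV.$$
A second application of Lemma 3.4 shows that $V^TEV\succ0$.

The matrices $V^TH_ZV$, $V^TGV$ and $(ZV)^TL_s(ZV)$ therefore satisfy the hypotheses of Lemma 3.5 in the roles of $H$, $G$ and $L$. By eigenvalue interlacing and the inequality $\ln(1+x)\le\sqrt x$,
$$k\ln(3/2)\le(\sqrt2+\sqrt8)\,\Sigma.$$
This also holds for $k=0$. Together with (3.7), it gives $r\le12\Sigma$, which is the following necessary condition.

**Theorem 3.6.** *Let $W$ be positive definite, and let $\operatorname{null}(B)$ have dimension $r\ge1$. If the GCP iteration with (1.4) is convergent, then*
$$\omega\le144\Bigl(\frac1r\sum_{j=1}^rh_j^{-1/2}\Bigr)^2,$$
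*where $h_1,\dots,h_r$ are the eigenvalues of $H_Z$.*

We apply this to the Oseen problem. The form $|u|_1^2$ is the direct sum of two Dirichlet Laplacians, each with eigenvalues
$$4\sin^2\frac{\pi i}{2l}+4\sin^2\frac{\pi j}{2(l+1)}\ \ge\ \frac{4(i^2+j^2)}{(l+1)^2},\qquad1\le i\le l-1,\quad1\le j\le l.$$
In total, at most $x(l+1)^2/2$ of these eigenvalues are $\le x$. By (2.1) and interlacing, $h_j\ge2\nu j/(l+1)^2$. Since $r=(l-1)^2$ and $l\ge5$,
$$\frac1r\sum_{j=1}^rh_j^{-1/2}\le\frac{2(l+1)}{\sqrt{2\nu}\,(l-1)}\le\frac3{\sqrt{2\nu}}.$$

Next, $\|H\|_2\le16\nu$. Each row and column of $S$ has at most four nonzero entries, so $\|S\|_2/2\le\|L_s\|_2\le4\|S\|_2$ for every ordering. It follows from (1.5) that
$$\tfrac14(1+\kappa)\|H\|_2\le\omega_2^{-1}\le4(1+\kappa)\|H\|_2.\tag{3.8}$$
Theorem 3.6 now yields the second main result.

**Theorem 3.7.** *For the problems of Section 2.2, with any $l\ge5$, any $\nu>0$, any wind and any ordering of the unknowns, convergence of the GCP iteration with (1.4) requires*
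$$\omega\le648/\nu\le C(1+\kappa)\,\omega_2 .$$

## 4. Examples attaining the bound

We now show that the factor $1+\kappa$ cannot be reduced. Since $L_s$ is singular, the symmetric part $\omega^{-1}I-\omega L_sL_s^T$ of $P$ is never negative definite on the whole space. On $\operatorname{null}(B)$ it can be, and this produces a further range of convergent parameters.

**Lemma 4.1.** *Put $\tau=\|L_s\|_2$. Suppose that $\sigma=\sigma_{\min}(S_Z)$ and $\gamma=\lambda_{\min}(G)$ are positive. Then the GCP iteration with (1.4) is convergent whenever*
$$\sqrt{2/\gamma}\le\omega<\frac{\sigma^2\gamma}{64\,\tau^4\,\|H\|_2}.\tag{4.1}$$

*Proof.* Since $\gamma\le\tau^2$ and $\sigma\le2\tau$, condition (4.1) implies $\|H\|_2\le\sigma/2\le\omega\tau^2$. Consequently,
$$\|W_Z^{-1}\|_2\le2/\sigma,\qquad\tfrac12\omega\gamma I\preceq E\preceq2\omega\tau^2I.$$
If $Ex=\mu W_Zx$ with $x\ne0$, then $0<|\mu|\le4\omega\tau^2/\sigma$, and
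$$\operatorname{Re}\mu=|\mu|^2\operatorname{Re}\frac1\mu=|\mu|^2\,\frac{x^*H_Zx}{x^*Ex}\le\frac{32\,\omega\tau^4\|H\|_2}{\sigma^2\gamma}<\frac12.$$
Lemma 2.1 applies. $\square$

For the rest of this section the ordering is lexicographic, so that in each component $x+e_1$ and $x+e_2$ come after $x$. "Almost every wind" refers to Lebesgue measure on $\mathbb R^{\mathcal N}$.

**Lemma 4.2.** *For almost every wind, $\gamma>0$. If $l\equiv1\pmod4$, then also $\sigma>0$ for almost every wind.*

*Proof.* For almost every wind, $\psi(p+e_1)\ne\psi(p-e_1)$ at all $p\in\mathcal N$. Let $u=\sum_pa(p)z_p\ne0$. In the support of $a$, choose $p=(i,j)$ with $i+j$ maximal and, subject to this, with $i$ maximal. At $x=p-e_2/2$ we have $u_1(x+e_1)=0$ and $u_1(x+e_2)=-a(p)$. By (2.2),
$$(L_s^Tu)_1(x)=\tfrac14\,a(p)\,[\psi(p-e_1)-\psi(p+e_1)]\ne0.$$
Thus $L_s^TZ$ is injective, and $\gamma>0$.

For the second assertion, note that $\det(4K)$ is a polynomial in $\psi$. It suffices to find one integer-valued wind for which this determinant is odd.

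By (2.3), the matrix $4K$ modulo $2$ is the adjacency matrix of a graph on $\mathcal N$. In this graph, $p-e$ is joined to $p+e$ when $\psi(p+e^\perp)-\psi(p-e^\perp)$ is odd. The graph splits into four parts, according to the parities of the two coordinates. The part with both coordinates odd depends only on the values of $\psi$ at nodes with both coordinates even. At these interior nodes, set
$$\psi(i,j)=\begin{cases}1,&i\equiv2\pmod4,\\0,&i\equiv0\pmod4.\end{cases}$$
All vertical edges of that part are then present. Its only horizontal edges join $(i-1,1)$ to $(i+1,1)$ for $i\equiv2\pmod4$. Since $4$ divides $l-1$, this part is a disjoint union of U-shaped paths with $l-1$ vertices each.

The reflections $i\mapsto l-i$ and $j\mapsto l-j$ permute the four parity classes. We define $\psi$ on the other three classes by reflecting this construction. The whole graph is then a disjoint union of paths of even order. The adjacency matrix of each such path has determinant $\pm1$, so $\det(4K)$ is odd. $\square$

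Let $\omega_{\max}$ be the supremum of the convergent parameters for (1.4). Fix a wind with $\sigma,\gamma>0$, and put $c_0=\sigma^2\gamma/(64\tau^4)$, which does not depend on $\nu$. If the interval (4.1) is nonempty, then (3.8) gives
$$\omega_{\max}/\omega_2\ge c_0(1+\kappa)/4.$$
If it is empty, then $\kappa\le\|S\|_2\sqrt{2/\gamma}/c_0$, and we use $\omega_{\max}\ge\omega_2$ from (1.5). In both cases $\omega_{\max}/\omega_2$ is at least a fixed positive multiple of $1+\kappa$.

Some restriction on $l$ is needed. If $l$ is even, then $r$ is odd. When $\gamma>0$ and $\omega>\gamma^{-1/2}$, the matrix $-P_Z$ is positive definite, so $\det(P_Z^{-1}W_Z)<0$. Then $P_Z^{-1}W_Z$ has a negative eigenvalue, and the iteration diverges. By (3.8), $\omega_{\max}/\omega_2\le8\|S\|_2\gamma^{-1/2}$ for $\kappa\ge1$, while Theorem 3.7 bounds this ratio for $\kappa\le1$. We summarize the results of this section.

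**Theorem 4.3.** *Consider the problems of Section 2.2 with lexicographic ordering and with $P$ given by (1.4).*

1. *If $l\equiv1\pmod4$, then for almost every wind there is a constant $c(l,\psi)>0$ such that, for all $\nu>0$,*
$$c(l,\psi)\,(1+\kappa)\le\omega_{\max}/\omega_2\le C\,(1+\kappa).$$
2. *If $l$ is even, then for almost every wind the ratio $\omega_{\max}/\omega_2$ is bounded as a function of $\nu$.*

For $l=5$ and one fixed wind from part 1, $\kappa$ takes every positive value as $\nu$ varies. Hence the supremum of $\omega_{\max}/\omega_2$, over all problems of Section 2.2 with a given $\kappa>0$ and over all orderings, lies between $c(1+\kappa)$ and $C(1+\kappa)$ with absolute constants.

## 5. Conclusion

For enclosed planar Oseen problems on marker-and-cell grids, the two convergence conditions of [1] behave differently. The condition for $P=\omega H$ can be improved by at most an absolute constant, on every individual problem. The threshold for the triangular choice can be exceeded by a factor of order $1+\|S\|_2/\|H\|_2$, and by no more.

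We have not computed the constants in Theorem 3.3, and those in Theorem 3.7 are not optimized. The examples of Section 4 concern convergence and do not show that the large parameters are efficient. The three-dimensional problem remains open, as does the analogue of Theorem 4.3 for $l\equiv3\pmod4$.
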